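# Copying Variables in Combinatorial Disjunctive Constraints with Junction Trees: A Tight Trade-off

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much a mixed-integer programming (MIP) formulation of a combinatorial disjunctive constraint shrinks when its continuous variables may be copied. Suppose the constraint has a junction tree with $d$ nodes and $\ell$ leaves, and allow $c+\frac12$ continuous variables per index, for a fixed integer $c$. In the worst case, the smallest sharp formulation has $\Theta(\ell^{1-1/c}d^{1/c})$ constraints. Ideal formulations with $c$ copies attain this bound up to a logarithmic factor. For $\operatorname{SOS}k(N)$ the optimal size is $\Theta(\log N+ck^{1/c})$, and ideal formulations attain it. The lower bounds allow general integer variables and arbitrary auxiliary variables.

## 1 Introduction

Since the work of Balas [2], the standard route to a strong formulation of a disjunction has been to give each alternative its own copy of the variables. We study how many copies are needed. Let $\mathcal S$ be a family of $d$ sets, none containing another, with union $J$. Its *combinatorial disjunctive constraint* (CDC) is
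$$\lambda\in\operatorname{CDC}(\mathcal S):=\bigcup_{S\in\mathcal S}Q(S),$$
where $Q(S)$ is the face of the simplex $\Delta^J$ supported on $S$. A basic example is $\operatorname{SOS}k(N)$, whose sets are the intervals of $k$ consecutive integers in $\{1,\dots,N\}$.

With one copy of $\lambda_v$ for every set containing $v$, there is an ideal formulation with $\lceil\log_2d\rceil$ binary variables [5]. Without copies, one can use the independent branching (IB) schemes of Vielma and Nemhauser [14], which Huchette and Vielma [5] identified with biclique covers of a conflict graph.

Lyu, Hicks and Huchette [9] proved that $d-1$ binary variables suffice without copies whenever $\mathcal S$ has a junction tree. For $\operatorname{SOS}k(N)$ they obtained $\lceil\log_2(N-k+1)\rceil+k-2$. This improves the constant in [5], where the order $\log N+k$ is shown to be optimal for such schemes. They also showed how to give any CDC a junction tree by copying variables. The result has
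$$\omega:=\sum_{S\in\mathcal S}|S|-w(\mathcal T)\tag{1}$$
variables, where $\mathcal T$ is a maximum spanning tree on $\mathcal S$ for the weights $w(SS')=|S\cap S'|$.

That construction stops copying once a junction tree exists. We ask what further copies buy: how small can a formulation be with two copies of each variable, or with $c$?

**Our contributions.** Put $\Phi:=\ell^{1-1/c}d^{1/c}$, where $\ell$ is the number of leaves of the junction tree.

1. With at most $c$ copies of each variable, there is an ideal formulation with $O(c\,\Phi\log^{1-1/c}(2d/\ell))$ binary variables and constraints (Theorem 1).
2. With $(c+\frac12)|J|$ continuous variables, $O_c(\Phi)$ constraints suffice for a sharp formulation (Theorem 2), and $\Omega_c(\Phi)$ can be necessary (Theorem 3).
3. For $\operatorname{SOS}k(N)$, $c$ copies give an ideal formulation with $O(\log N+ck^{1/c})$ binary variables and constraints (Theorem 4). Two copies already replace the term $k$ in [9] by about $2\sqrt k$. For $c\le\log_2k$ and $N\ge(8c+12)k$, this is optimal among all sharp formulations, up to an absolute constant (Theorem 5).
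4. Every CDC whose sets all have size $k$ has an ideal formulation with $\lceil\log_2d\rceil$ binary variables, $O(\log d)$ constraints and $O(\omega\log k)$ continuous variables. The factor $\log k$ cannot be improved (Theorem 6).

For ideal formulations on general junction trees, we leave open whether the logarithmic factor in Theorem 1 is needed.

Later work on junction trees [8, 10] improves the bound $d-1$ when each index lies in at most two sets. Vielma [13] gives size lower bounds for non-extended embedding formulations. Conforti, Di Summa and Faenza [4] show that small sharp formulations of a union of two polytopes can require many additional variables. Lower bounds obtained from extension complexity, as in [3], do not help here, because the convex hull of a CDC is a simplex.

Our constructions use an idea from packet classification. Lakshminarayanan, Rangarajan and Venkatachary [6] write each of $c$ digits in unary and cover an interval by $2c-1$ subcubes; see [12] for lower bounds on restricted codes of this general kind. To reach the exponent $1/c$ with only $c$ copies, we let one copy serve all ends of an interval or subtree at once. The lower bounds combine a Farkas factorization, as in Yannakakis [15], with the triangular criterion for independence of polynomials [1].

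## 2 Preliminaries

We write $[a,b]$ for an interval of integers. Throughout, $c$ is a positive integer and $d\ge2$. Constants in $O_c$ and $\Omega_c$ depend only on $c$.

**Definition 1 (formulations).** A *formulation* of $\operatorname{CDC}(\mathcal S)$ consists of a polyhedron $\mathcal R\subseteq\mathbb R^n\times\mathbb R^r$ and an affine map $\pi$ such that
$$\pi\big(\mathcal R\cap(\mathbb R^n\times\mathbb Z^r)\big)=\operatorname{CDC}(\mathcal S).$$
The polyhedron is described by variable bounds and by $m$ other linear equations or inequalities, called its *constraints*. The formulation is *sharp* if $\pi(\mathcal R)=\Delta^J$. It is *ideal* if $\mathcal R$ is the convex hull of its mixed-integer points.

As in [9, Section 7], variable bounds are not counted and $\lambda$ may be substituted out. Ideal formulations are sharp. Any formulation that keeps $\lambda$ among its variables becomes sharp after adding $\lambda\in\Delta^J$, which costs one constraint.

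**Definition 2 (junction trees).** Let $T_v:=\{S\in\mathcal S:v\in S\}$. A *junction tree* is a tree with node set $\mathcal S$ in which every $T_v$ is connected.

**Definition 3 (pieces and separation).** To copy an index $v$, we partition $T_v$ into nonempty *pieces*, which need not be connected. Pieces of different indices are regarded as different. A coloring $\chi:\mathcal S\to\{0,1\}$ *separates* two sets of nodes if it is $0$ on one and $1$ on the other.

The next proposition is the IB formulation of [5, 14], applied to the copies.

**Proposition 1.** *Suppose $\mathcal S$ has a junction tree. Let $\chi_1,\dots,\chi_t$ be colorings such that, whenever $T_u\cap T_v=\emptyset$, each piece of $u$ is separated from each piece of $v$ by some $\chi_h$. Let $\mu$ range over the simplex indexed by all pieces. Then*
$$\sum_{X:\ \chi_h|_X\equiv1}\mu_X\ \le\ z_h\ \le\ 1-\sum_{X:\ \chi_h|_X\equiv0}\mu_X,\qquad z_h\in\{0,1\},\qquad h\in[1,t],\tag{2}$$
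*is an ideal formulation with $2t+1$ constraints, where $\lambda_v$ is the sum of $\mu_X$ over the pieces $X$ of $v$.*

*Proof.* Given $\lambda\in Q(S)$, set $z_h=\chi_h(S)$ and put the weight $\lambda_v$ on the piece of $v$ that contains $S$. This satisfies (2).

Conversely, if $z$ is binary, no two pieces in the support of $\mu$ are separated. So the subtrees $T_v$ with $\lambda_v>0$ intersect pairwise. By the Helly property of subtrees they share a node $S$, and $\lambda\in Q(S)$.

Finally, let $C_X$ be the face of the unit cube obtained by fixing $z_h$ to the value of $\chi_h$ on $X$ whenever that value is constant. The inequalities in (2) say that $z\in\sum_X\mu_XC_X$. Hence the relaxation is the convex hull of the sets $\{\mathbf e_X\}\times C_X$, whose vertices are integral. ∎

## 3 Formulations with Few Copies via Junction Trees

In this section we split every index into at most $c$ pieces and derive two formulations from them. Fix a junction tree with $d$ nodes and $\ell$ leaves, and an integer $q\ge1$.

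A *branch* is a component of the subgraph induced by the nodes of degree two. There are fewer than $2\ell$ branches, and fewer than $2\ell$ nodes outside them. Each branch $P$ is a path. Deleting it leaves two components, its *left* and *right sides*. Number the nodes of $P$ from left to right, starting at $0$.

For $j\in[0,c-1]$, a *$j$-block* consists of the nodes of one branch whose numbers $s$ have a common value of $\lfloor s/q^j\rfloor$. A node outside the branches is a $j$-block by itself. The $(c-1)$-blocks are the *top blocks*, and edges between different top blocks are *top edges*. There are at most
$$d/q^{c-1}+4\ell\tag{3}$$
top edges. An edge *separates* two sets if they lie on opposite sides of it.

The *level* of a node $S$ in $T_v$ is the largest $j\le c-1$ such that the $j$-block of $S$ lies in $T_v$. The nodes of each level form one piece of $v$. So $v$ has at most $c$ pieces, and a piece of level $i$ is a union of $i$-blocks.

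**Lemma 1.** *Let $X$ be a piece of $v$ of level $i$, and let $Z$ be a nonempty connected set of nodes disjoint from $T_v$.*

*(a) If $i=c-1$, then a top edge separates $X$ from $Z$.*

*(b) If $i\le j\le c-2$, then $X$ meets at most two $(j+1)$-blocks of any branch.*

*(c) If no top edge separates $T_v$ from $Z$, then both meet a common top block, which lies in a branch $P$. Whichever of them lies further left in $P$ misses the right side of $P$, and the other misses the left side.*

*Proof.* (a) Here $X$ is the union of the top blocks contained in $T_v$. A path between two of them stays in $T_v$ and contains every intermediate top block entirely. So $X$ is connected. The first edge of the shortest path from $X$ to $Z$ is a top edge, and it separates them.

(b) The set $T_v$ meets a branch in an interval. A $(j+1)$-block that meets $X$ meets this interval without being contained in it. At most two blocks do so.

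(c) Every edge of the shortest path from $T_v$ to $Z$ separates them, so this path lies in one top block. That block has at least two nodes and hence lies in a branch. The last assertion holds because $T_v$ and $Z$ are connected and disjoint. ∎

**Theorem 1.** *A CDC with a junction tree on $d$ nodes with $\ell$ leaves has an ideal formulation with at most $c$ continuous variables per index and $O(c\,\Phi\log^{1-1/c}(2d/\ell))$ binary variables and constraints.*

*Proof.* We construct colorings for Proposition 1. For every top edge, take the coloring by its two sides.

Next fix a branch $P$ and $j\in[0,c-2]$. Choose a family of maps $g$ from the $(j+1)$-blocks of $P$ to $\{0,1,*\}$ such that every assignment of symbols to at most four blocks extends to a map in the family. There are at most $(3|P|)^4$ nonempty assignments, and a random map extends each with probability at least $1/81$. By the union bound, $O(\log(2|P|))$ maps suffice.

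For each such $g$ and each $b\in[1,q-1]$, define a coloring as follows.

- It is $0$ on the left side of $P$ and $1$ on the right side.
- On a $(j+1)$-block $B$ of $P$ with $g(B)\in\{0,1\}$, it equals $g(B)$.
- If $g(B)=*$, it is $0$ on the first $b$ of the $j$-blocks of $B$ and $1$ on the rest of $B$.

Suppose $T_u\cap T_v=\emptyset$. Let $X$ and $Y$ be pieces of $u$ and $v$, and let $j$ be the larger of their levels. Assume that no top edge separates them. By Lemma 1(a), $j\le c-2$. By Lemma 1(c), $q\ge2$ and both subtrees meet a branch $P$, say with $T_u$ on the left.

By Lemma 1(b), $X\cup Y$ meets at most four $(j+1)$-blocks of $P$. At most one of these meets both $X$ and $Y$. Choose $g$ to be $0$ on the blocks meeting only $X$, $1$ on those meeting only $Y$, and $*$ on the common block, if there is one. No $j$-block meets both pieces, since they are disjoint and one of them is a union of $j$-blocks. So some threshold $b$ separates them within the common block. The coloring given by $g$ and $b$ then separates $X$ from $Y$.

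It remains to count. Put $\Lambda=\ell\log_2(2d/\ell)$. Since $\log_2(2|P|)\le\log_2(2d/\ell)+|P|\ell/d$, we have $\sum_P\log_2(2|P|)\le3\Lambda$. By (3), the number of colorings is at most
$$d/q^{c-1}+4\ell+O(c(q-1)\Lambda).$$
For $q=\lceil(d/\Lambda)^{1/c}\rceil$ this is $O(c\,d^{1/c}\Lambda^{1-1/c})$. ∎

For $c=1$ the construction has one binary variable per edge, which recovers the bound $d-1$ of [9]. For $c\ge2$, the logarithm pays for telling blocks apart. If we ask only for sharpness, one sum of squares can do this for all thresholds together.

**Theorem 2.** *A CDC with a junction tree on $d$ nodes with $\ell$ leaves has a sharp formulation with at most $(c+\frac12)|J|$ continuous variables, at most $d$ binary variables, and $O_c(\Phi)$ constraints.*

*Proof.* Use the same pieces with $q=\lceil(d/\ell)^{1/c}\rceil$, and let $\mu$ and $\lambda$ be as in Proposition 1. Select a node $S^*$ with binary variables $z_S$ summing to $1$, and write $z(W)=\sum_{S\in W}z_S$. For each side $W$ of each top edge, impose
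$$\sum_{X\subseteq W}\mu_X\le z(W).\tag{4}$$

Let $j\in[0,c-2]$. Give the $(j+1)$-blocks distinct numbers in $[1,d]$, and let $\beta_j(S)$ be the number of the block containing $S$. For a branch $P$ and $b\in[1,q-1]$, take the first $b$ of the $j$-blocks in each $(j+1)$-block of $P$. We call their union, and also its complement in $P$, a *$j$-test*.

A piece $X$ *fits* a $j$-test $W$ if $\beta_j$ is constant on $X\cap W$. Let $\tau_{XW}$ be that constant, or $0$ if $X\cap W=\emptyset$. For each $j$, impose
$$\sum_{j\text{-tests }W}z(W)\sum_{X\text{ fits }W}\mu_X\big(\tau_{XW}-\beta_j(S^*)\big)^2=0.\tag{5}$$

*Validity.* If all pieces in the support of $\mu$ contain $S^*$, then (4) and (5) hold. So every point of the CDC is attained.

Conversely, suppose that $\mu_X>0$ for a piece $X$ of $v$ of level $i$, and that $S^*\notin T_v$. By (4), no top edge separates $X$ from $S^*$. By Lemma 1(c), $S^*$ lies in a branch $P$, and by symmetry we may assume that $T_v$ lies to its left. The top block of $S^*$ meets $X$, since otherwise the edge at its left end would separate them.

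Let $j\le c-2$ be largest such that the $j$-block of $S^*$ misses $X$. Then $j\ge i$, because $X$ is a union of $i$-blocks. The $(j+1)$-block $B$ of $S^*$ meets $X$, but only in $j$-blocks to the left of that of $S^*$. Hence some $j$-test $W\subseteq P$ contains $S^*$ and misses $X\cap B$. By Lemma 1(b), $X\cap W$ is empty or lies in a single $(j+1)$-block other than $B$. So $X$ fits $W$ with $\tau_{XW}\ne\beta_j(S^*)$, contradicting (5).

*Size.* The product of a $0/1$ expression $z(W)$ and a bounded linear expression is modeled exactly by one new variable and the four McCormick inequalities. Three products per test give
$$y_p=\sum_Wz(W)\sum_{X\text{ fits }W}\tau_{XW}^{\,p}\,\mu_X\qquad(p=0,1,2),$$
where $0^0=1$. Equation (5) becomes $y_2-2\beta_j(S^*)y_1+\beta_j(S^*)^2y_0=0$. Each binary digit of $\beta_j(S^*)$ or of its square equals $z(W')$ for some set $W'$. So $O(\log d)$ further products make this equation linear.

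In total we use $O(d/q^{c-1}+c\ell q+c\log d)=O_c(\Phi)$ constraints and additional continuous variables. The formulation is sharp because $\mu$ lies in a simplex.

If there are at most $|J|/2$ additional variables, we are done. Otherwise, note that $|J|\ge d$: in a rooted junction tree, every set has an index that its parent lacks, and these indices are distinct. Hence $d=O_c(\Phi)$, and the case $c=1$ of Theorem 1 gives the required formulation. ∎

## 4 Lower Bounds for Sharp Formulations

In this section we show that Theorem 2 is tight for all $d$ and $\ell$.

**Theorem 3.** *For all $2\le\ell<d$ there is a CDC with $|J|=O_c(d^3)$ and a junction tree on $d$ nodes with $\ell$ leaves, such that every sharp formulation with at most $(c+\frac12)|J|$ continuous variables has $\Omega_c(\Phi)$ constraints. The number of integer variables is unrestricted.*

The continuous variables of an arbitrary formulation need not be copies of the $\lambda_v$. Proposition 2 shows that they can nevertheless be shared out among the indices, so that each $T_v$ is cut out by one hyperplane per variable assigned to $v$. Lemma 2 then bounds how many subtrees can be cut out by $c$ hyperplanes.

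**Proposition 2.** *Let $J$ be linearly ordered, with $|J|\ge3$. Suppose $\operatorname{CDC}(\mathcal S)$ has a sharp formulation with $n$ continuous variables and $m$ constraints. Then there are vectors $f_S\in\mathbb R^m$ for $S\in\mathcal S$, and lists $U_v$ of vectors in $\mathbb R^m$ for $v\in J$, such that $\sum_v|U_v|\le n+m$ and, for all $S$ and all $v\ne\min S$,*
$$v\in S\iff a^\top f_S=0\ \text{ for some }a\in U_v.\tag{6}$$

*Proof.* Add slack variables to the inequality constraints, eliminate continuous variables whose two bounds coincide, and round the bounds of integer variables inward. The relaxation $\mathcal R$ is now given by variable bounds and equations $Ay+Bz=b$. Here $y$ is continuous, $z$ is integer, and $A$ has $m$ rows and at most $n+m$ columns.

*The lists.* Let $\sigma_\iota$ denote the slack of the bound $\iota$. By sharpness, $\lambda_v\ge0$ on $\mathcal R$. Farkas' lemma gives coefficients $M_{v\iota}\ge0$ with
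$$\lambda_v=\sum_\iota M_{v\iota}\sigma_\iota\quad\text{on }\mathcal R.\tag{7}$$
There is no positive constant term, because $\lambda_v$ vanishes somewhere on $\mathcal R$.

The *owner* of $\iota$ is the largest $v$ with $M_{v\iota}>0$, if there is one. If $v$ owns $\iota$, then
$$\sigma_\iota\le\lambda_v/M_{v\iota}\quad\text{on }\mathcal R.\tag{8}$$
The two bounds of a continuous variable cannot both have owners. Otherwise, by (8), both would be tight at a preimage of $\mathbf e_u$ for an index $u$ owning neither. Let $U_v$ list the columns of $A$ whose variable has a bound owned by $v$. Then $\sum_v|U_v|\le n+m$.

*A point of $Q(S)$.* Let $S=\{v_0<\dots<v_p\}$. For $\varepsilon>0$, let $(y^\varepsilon,z^\varepsilon)$ be a mixed-integer preimage of the point of $Q(S)$ proportional to $\sum_h\varepsilon^h\mathbf e_{v_h}$.

Fix $h\ge1$. Every bound with a positive coefficient in the expression (7) for $\lambda_{v_h}$ is owned by $v_h$ or by a larger index. By (8), the bounds of the second kind contribute $O(\varepsilon^{h+1})$, while $\lambda_{v_h}$ has order $\varepsilon^h$. So for small $\varepsilon$, some bound owned by $v_h$ has positive slack, and by (8) this slack is $O(\varepsilon)$. The implied constants depend only on $M$.

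Fix $\varepsilon$ so small that these slacks are less than $1$, and less than the distance between the two bounds of any continuous variable. A bound of an integer variable has integer slack. Therefore, for each $v\in S\setminus\{v_0\}$, some variable listed in $U_v$ has no tight bound at $y^\varepsilon$.

*The vector $f_S$.* Let $K=\{y:(y,z^\varepsilon)\in\mathcal R\}$. Its image is a convex subset of the CDC that contains a point with support $S$. The image lies in $Q(S)$, since otherwise a midpoint would have support strictly containing $S$.

Let $I$ be the set of bounds of continuous variables whose owners lie outside $S$. By (8), these bounds are tight on all of $K$. Apply Farkas' lemma on $K$ to the valid inequality $-\sum_{\iota\in I}\sigma_\iota\ge0$. It gives $\gamma\ge0$, $\nu\ge0$ and $f_S\in\mathbb R^m$ such that, identically in $y$,
$$-\sum_{\iota\in I}\sigma_\iota(y)=\gamma+\sum_\iota\nu_\iota\sigma_\iota(y)+f_S^\top(Ay+Bz^\varepsilon-b),$$
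where $\iota$ ranges over the bounds of continuous variables. Evaluating at $y^\varepsilon$ shows that $\nu_\iota=0$ for every bound that is not tight there.

Now compare the coefficients of a variable with column $a$. If it has no tight bound at $y^\varepsilon$, then $a^\top f_S=0$. If it has a bound $\iota\in I$, then its other bound, if any, is not tight, and so $a^\top f_S=\pm(1+\nu_\iota)\ne0$. This proves (6). ∎

We now describe the tree for Theorem 3. Put $L=\lfloor(d-1)/\ell\rfloor\ge1$. The tree has a center and $\ell$ paths attached to it, called legs. Each leg has $L$ or $L+1$ nodes, and there are $d$ nodes in all. Let $S_{p,i}$ be the $i$-th node of leg $p$, counted from the center. For $x\in[0,L]^\ell$, let $Z_x$ consist of the center and the first $x_p$ nodes of each leg $p$.

Given a vector $f_S\in\mathbb R^m$ for each node, call $x$ *coverable* if there are $a_1,\dots,a_c\in\mathbb R^m$ with
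$$Z_x=\{S:a_s^\top f_S=0\text{ for some }s\}.$$

**Lemma 2.** *At most $\binom{m+\ell}{\ell}^c$ vectors $x$ are coverable.*

*Proof.* For each coverable $x$, fix witnesses $a_1^x,\dots,a_c^x$ and define
$$g_x(a)=\prod_{p:\,x_p<L}a^\top f_{S_{p,x_p+1}}.$$
This is a polynomial of degree at most $\ell$ in $m$ variables. So each matrix $H_s$ with entries $H_s[x,x']=g_{x'}(a_s^x)$ has rank at most $\binom{m+\ell}{\ell}$. The entrywise product $H$ of $H_1,\dots,H_c$ has rank at most $\binom{m+\ell}{\ell}^c$.

The nodes appearing in $g_x$ lie outside $Z_x$, so $H[x,x]\ne0$. If $x'_p<x_p$ for some $p$, then $S_{p,x'_p+1}\in Z_x$, so $H[x,x']=0$. Thus $H$ is triangular in the lexicographic order and has full rank. ∎

**Lemma 3.** *If $m,L\ge1$, $\ell\ge2$ and $\binom{m+\ell}{\ell}^c\ge(L+1)^\ell/(8c+8)$, then $m=\Omega_c(\ell(L+1)^{1/c})$.*

This estimate is proved in Appendix A.

*Proof of Theorem 3.* The sets $\{S:a^\top f_S=0\}$ are exactly the flats of the matroid represented by the vectors $f_S$. So the set of coverable $x$ depends only on this matroid. Nelson [11] proved that there are $2^{O(d^3)}$ representable matroids on a given set of $d$ elements.

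Put $\eta=1/(8c+8)$, and sample $n_0$ vectors $x$ independently and uniformly. Consider a matroid for which less than an $\eta$-fraction of all $x$ are coverable. By Hoeffding's inequality, the probability that at least $2\eta n_0$ samples are coverable is at most $\exp(-2\eta^2n_0)$. By the union bound, we can fix a sample with $12cd\le n_0=O_c(d^3)$ for which this happens for no such matroid.

The CDC has three kinds of indices:

- one index that belongs to all nodes and comes first in the order on $J$;
- one private index for each node, so that no set contains another;
- one index $v$ with $T_v=Z_x$ for each sample $x$.

The tree is a junction tree, and $|J|=n_0+d+1$.

Take a sharp formulation with $n\le(c+\frac12)|J|$ and apply Proposition 2. The private indices force $m\ge1$. We may assume $m\le d$, since $\Phi\le d$. Then
$$\sum_v|U_v|\le n+m\le(c+\tfrac12)n_0+3cd\le(c+\tfrac34)n_0.$$
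So at least $n_0/(4c+4)=2\eta n_0$ sampled indices have $|U_v|\le c$. By (6) their vectors $x$ are coverable, after repeating entries of $U_v$ if necessary.

By the choice of the sample, at least $\eta(L+1)^\ell$ vectors are coverable. Lemmas 2 and 3 give $m=\Omega_c(\ell(L+1)^{1/c})$. Since $L+1\ge d/\ell$, this is $\Omega_c(\Phi)$. ∎

## 5 Generalized Special Ordered Sets

In this section we obtain ideal formulations of $\operatorname{SOS}k(N)$ that are optimal up to a constant independent of $c$. We use the following variant of the biclique merging construction in [9, Section 6]. A short proof is included in Appendix B.

**Lemma 4.** *For $q\ge2$ there are $q+\lceil\log_2(3q)\rceil$ colorings of $\mathbb Z$ with the following property. Any two disjoint intervals of at most $q+1$ integers each, lying together within $3q$ consecutive integers, are separated by one of the colorings.*

**Theorem 4.** *Let $N>k\ge2$, $d=N-k+1$ and $q=\lceil k^{1/c}\rceil$. Then $\operatorname{SOS}k(N)$ has an ideal formulation with at most $c$ continuous variables per index, $t$ binary variables and $2t+1$ constraints, where*
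$$t\le\big\lceil\log_2\lceil d/k\rceil\big\rceil+c\big(q+\lceil\log_2(3q)\rceil\big).$$

*Proof.* Identify the set $[s+1,s+k]$ with the integer $s\in[0,d-1]$. These nodes form a junction path, and $T_v=[v-k,v-1]\cap[0,d-1]$.

For an integer $s$, let $\rho(s)=\lfloor s/k\rfloor$, and let $s_0,\dots,s_{c-1}$ be the base-$q$ digits of $s\bmod k$. Put
$$\psi_j(s)=q\rho(s)+s_j.$$
Let $\delta(s,s')$ be the largest $j$ with $s_j\ne s'_j$, or $0$ if there is none. The piece of $v$ of level $i$ is $\{s\in T_v:\delta(s,v)=i\}$, when this set is nonempty.

We claim that if $s\in T_v$ and $\delta(s,v)\le j$, then
$$\psi_j(v)-q\le\psi_j(s)\le\psi_j(v).\tag{9}$$
Indeed, either $\rho(s)=\rho(v)$ and $s\bmod k<v\bmod k$, or $\rho(s)=\rho(v)-1$ and $s\bmod k\ge v\bmod k$. The digits above $j$ agree. So $s_j\le v_j$ in the first case and $s_j\ge v_j$ in the second, which gives (9). If $\delta(s,v)=j$, then $s_j\ne v_j$ unless $j=0$ and $s=v-k$. Hence, when $\delta(s,v)=j$, the right inequality is strict, and the left one is strict if $j\ge1$.

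We use two kinds of colorings. The first are the $\lceil\log_2\lceil d/k\rceil\rceil$ bits of a Gray code for $\rho(s)$. The second are the colorings of Lemma 4 composed with each $\psi_j$.

Let $u<v$ with $T_u\cap T_v=\emptyset$, so that $v\ge u+k$. Let $X$ and $Y$ be pieces of $u$ and $v$, of levels $i$ and $i'$.

Suppose $\rho(v)\ge\rho(u)+2$. Then $\rho(T_u)$ and $\rho(T_v)$ are disjoint intervals of at most two integers. Their Gray codewords form disjoint vertices or edges of the cube, so some bit separates them.

Otherwise $\rho(v)=\rho(u)+1$ and $v\bmod k\ge u\bmod k$. Let $j=\max\{i,i',\delta(u,v)\}$, so that $v_j\ge u_j$. For $s\in X$ and $s'\in Y$, (9) gives
$$\psi_j(s)\le\psi_j(u)\le\psi_j(v)-q\le\psi_j(s').$$
If $i=j$, the first inequality is strict. If not, then $j\ge1$, and either $\delta(u,v)=j$ makes the second strict or $i'=j$ makes the third strict.

Thus $\psi_j(X)$ and $\psi_j(Y)$ span disjoint intervals, each of at most $q+1$ integers. They lie within $3q$ consecutive integers, because $\rho$ takes values in $[\rho(u)-1,\rho(u)+1]$ on $X\cup Y$. Lemma 4 separates them, and Proposition 1 finishes the proof. ∎

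For example, take $N=10^6$ and $k=10^4$. The bound of [9] is $10{,}018$ binary variables. Theorem 4 gives $225$ with two copies and $67$ with four.

**Theorem 5.** *Let $k\ge2$ and $N\ge(8c+12)k$. Every sharp formulation of $\operatorname{SOS}k(N)$ with at most $(c+\frac12)N$ continuous variables and $m$ constraints satisfies*
$$\binom{m+c}{c}\ge\frac{k}{4c+4}.\tag{10}$$
*If it has $r$ integer variables and $c\le\log_2k$, then $m+r=\Omega(\log N+ck^{1/c})$, with an absolute constant.*

*Proof.* Put $D=\binom{m+c}{c}$. To prove (10) we may assume $D\le k$, and hence $m<k$. Apply Proposition 2 with the natural order, and define the polynomials
$$p_v(f)=\prod_{a\in U_v}a^\top f.$$
For $v>k$ and $S=[v-k,v-1]$, (6) gives $p_v(f_S)\ne0$ and $p_u(f_S)=0$ for $v-k<u<v$. It follows that the polynomials of any $k$ consecutive indices in $[k+1,N]$ are linearly independent: in a linear relation, take the largest $v$ with a nonzero coefficient and evaluate at this $f_S$.

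Polynomials of degree at most $c$ in $m$ variables form a space of dimension $D$. So at least $k-D$ of any such $k$ indices have $|U_v|\ge c+1$. There are at least $(N-2k)/k$ disjoint groups of this kind. Therefore
$$(c+\tfrac12)N+k\ \ge\ (c+1)(1-D/k)(N-2k)\ \ge\ (c+1)(N-2k-DN/k).$$
This gives $(c+1)DN/k\ge N/2-(2c+3)k\ge N/4$, which is (10).

Since $D\le(e(m+c)/c)^c$ and $(4c+4)^{1/c}\le8$, we obtain $m+c\ge ck^{1/c}/(8e)$.

Finally we use the midpoint argument of [7]. Lift a relative interior point of each $Q(S)$ to a mixed-integer point. The integer parts are distinct modulo $2$, since otherwise a midpoint would be feasible. Thus $r\ge\log_2(N-k+1)\ge\log_2k\ge c$. So $m+r$ is at least both $\log_2(N-k+1)$ and $ck^{1/c}/(8e)$. ∎

## 6 More Applications

In this section we no longer assume a junction tree. For an arbitrary CDC, [9, Section 7] offers two ideal formulations. One has the $\omega$ continuous variables of (1) and up to $d-1$ binary variables. The other has $\sum_S|S|$ continuous variables and $\lceil\log_2d\rceil$ binary variables. For sets of equal size, we determine the cost of combining their advantages.

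**Theorem 6.** *Suppose all sets in $\mathcal S$ have size $k\ge2$.*

*(a) For every $c$ there is an ideal formulation with at most $6c\,\omega$ continuous variables, $t\le\lceil\log_2d\rceil+ck^{1/c}$ binary variables and $2t+1$ constraints. For $c=\lceil\log_2k\rceil$, one can take $t=\lceil\log_2d\rceil$.*

*(b) For $\operatorname{SOS}k(k^2)$ with $k\to\infty$, sharp formulations with $O(\log d)$ constraints need $\Omega(\omega\log k)$ continuous variables.*

*Proof.* (a) On sets of equal size, $|S\setminus S'|$ is a metric, and
$$\omega=k+\sum_{SS'\in E(\mathcal T)}|S\setminus S'|\ \ge\ d.$$
List the sets as $S^0,\dots,S^{d-1}$ in depth-first order of $\mathcal T$. The usual tree-doubling argument gives $\sum_{s\ge1}|S^s\setminus S^{s-1}|\le2(\omega-k)$. So the sets $T_v$ break into at most $2\omega$ intervals of positions in total.

Let $q=\lceil k^{1/c}\rceil$, and call an interval $[aq^j,(a+1)q^j-1]$ a $j$-block. Cut the intervals at the boundaries of the $c$-blocks. There are at most $d/k$ boundaries, and each cuts at most $k$ intervals. So there are now at most $3\omega$ intervals.

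As in [6], split each of them into at most $2c-1$ intervals, each consisting of consecutive $j$-blocks inside one $(j+1)$-block. At most two are needed for each $j\le c-2$, and one for $j=c-1$. Give each resulting interval its own copy of its index. The copies form a CDC with a junction path, and summing copies maps it onto $\operatorname{CDC}(\mathcal S)$.

Describe a position $s$ by $\lfloor s/q^c\rfloor$ and its last $c$ digits $s_j$ in base $q$. Each of our intervals is a box in these coordinates, with the first coordinate fixed. Two disjoint boxes have disjoint ranges in some coordinate. So they are separated by a binary digit of $\lfloor s/q^c\rfloor$, or by the indicator of $s_j\ge b$ for some $j$ and some $b\in[1,q-1]$. Proposition 1 applies with $t\le\lceil\log_2d\rceil+c(q-1)$.

For $c=\lceil\log_2k\rceil$ we have $q=2$, and the nonconstant colorings are the $\lceil\log_2d\rceil$ binary digits of $s$.

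(b) Here $\omega=N=k^2$. Suppose $m\le K\ln k$ for a constant $K$, and let $c=\max\{1,\lceil n/N\rceil\}$. Write $c=\theta\ln k$; we may assume $\theta\le1$. For large $k$, (10) applies and gives
$$\theta\ln\big(e(1+K/\theta)\big)\ge1-o(1).$$
The left side tends to $0$ as $\theta\to0$. So $\theta$ is bounded away from $0$, and $n=\Omega(N\log k)$. ∎

For example, take a triangulation of a region in $\mathbb R^p$ with $d$ simplices, connected through shared facets. It has $k=p+1$ and $\omega=d+p$. Theorem 6 gives an ideal formulation with $\lceil\log_2d\rceil$ binary variables and $O((d+p)\log(p+1))$ continuous variables. When $p$ is large and $d\ge p$, this improves on the $(p+1)d$ continuous variables of the fully copied formulation.

## Appendix A: Proof of Lemma 3

Put $\xi=m/\ell$ and $\varphi(\xi)=(1+\xi)(1+1/\xi)^\xi$. Then
$$\binom{m+\ell}{\ell}\le\frac{(m+\ell)^{m+\ell}}{m^m\ell^\ell}=\varphi(\xi)^\ell,$$
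so the hypothesis gives
$$\varphi(\xi)\ge(L+1)^{1/c}(8c+8)^{-1/(c\ell)}.\tag{11}$$
We have $\varphi(\xi)\le e(1+\xi)$ and $(8c+8)^{1/(c\ell)}\le4$. Hence $m+\ell\ge\ell(L+1)^{1/c}/(4e)$, and it remains to show that $m=\Omega_c(\ell)$.

If $2^{\ell/2}<8c+8$, then $\ell$ is bounded in terms of $c$, and $m\ge1$ suffices. Otherwise (11) gives $\varphi(\xi)\ge2^{1/(2c)}$. Since $\varphi(\xi)\to1$ as $\xi\to0$, the ratio $\xi$ is at least a positive constant depending only on $c$. ∎

## Appendix B: Proof of Lemma 4

Let $h=\lceil\log_2(3q)\rceil$. We partition $\mathbb Z$ into classes. The multiples of $2^h$ form one class. For each $i\in[0,h-1]$, put
$$\alpha_i=\left\lceil\frac{q+2^i}{2^{i+1}}\right\rceil,$$
and split the odd multiples of $2^i$ into $\alpha_i$ residue classes modulo $\alpha_i2^{i+1}$. Distinct members of such a class differ by at least $q+2^i$.

The number $\alpha_i-1=\lfloor(q-1+2^i)/2^{i+1}\rfloor$ counts the odd multiples of $2^i$ in $[1,q-1]$. So there are at most $1+h+(q-1)=q+h$ classes. For each class, take a coloring that changes value between $x-1$ and $x$ exactly when $x$ is in the class.

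Let the two intervals be $[a,b]$ and $[a',b']$, with $b<a'$. Choose $x\in[b+1,a']$ divisible by the highest power of $2$. It suffices to show that $x$ is the only member of its class in $[a+1,b']$.

If $2^h$ divides $x$, this holds because $[a+1,b']$ has fewer than $2^h$ elements. Otherwise $x$ is an odd multiple of $2^i$ for some $i<h$. The integers $x\pm2^i$ are divisible by $2^{i+1}$, so they lie outside $[b+1,a']$. Consequently
$$a+1\ge b+1-q>x-2^i-q\qquad\text{and}\qquad b'\le a'+q<x+2^i+q.$$
No other member of the class lies in this range. ∎
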